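\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{THM}{Theorem}[section]
\newtheorem{LMA}[THM]{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Bounded delay buffer management with lookahead\\ for every delay bound and bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bounded delay buffer management, packets with values and deadlines arrive online, and the goal is to maximize the total value transmitted on time. An instance is $s$-bounded if no packet lives for more than $s$ time steps. Kobayashi (2018) obtained the optimal deterministic competitive ratio $(1+\sqrt{17})/4$ for $s=2$, one step of lookahead and one transmission per step.

We extend this theorem to every $s\ge2$ and to any known, possibly time-varying, bandwidth. For every integer $L\ge1$, lookahead $L(s-1)-1$ gives the deterministic ratio $R_L=(1+\sqrt{1+4L^2})/(2L)$, and the randomized ratio $1+1/(4L)$ against an oblivious adversary. In particular, lookahead $2s-3$ gives $R_2=(1+\sqrt{17})/4$. For agreeable deadlines, lookahead $(L-1)(s-1)$ already gives $R_L$. All these ratios are optimal in the worst case over bandwidth sequences.

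For constant bandwidth and lookahead $\ell\ge s-1$, we show that the optimal randomized ratio is $1+(s-1)/(4\ell)+O(s^2/\ell^2)$ and that the optimal deterministic ratio is $1+\Theta(s/\ell)$.
\end{abstract}

\section{Introduction}

An overloaded network switch has to choose which packets to forward before it knows the future traffic. Kesselman et~al.~\cite{KLM04} modeled this choice by the {\em bounded delay buffer management} problem. Each packet $p$ has a release time $r(p)$, a deadline $d(p)$ and a value $v(p)$, and the value is earned if $p$ is sent at a time in $[r(p),d(p)]$. An instance is {\em $s$-bounded} if $d(p)-r(p)\le s-1$ for all $p$. The number of packets that can be sent in one step is the {\em bandwidth}.

A switch may see packets some time before it can forward them. B\"ohm et~al.~\cite{BCJ19} therefore studied algorithms with {\em lookahead} $\ell$, which know at time $t$ all packets released up to time $t+\ell$. This paper studies how the best competitive ratio depends on $s$ and $\ell$.

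\medskip\noindent
\textbf{Previous Results and Our Results.}~~~
For $s=2$, $\ell=1$ and unit bandwidth, B\"ohm et~al.~\cite{BCJ19} gave a deterministic upper bound of $(\sqrt{13}-1)/2\approx1.303$ and a lower bound of $(1+\sqrt{17})/4\approx1.281$. Kobayashi~\cite{Kob18} closed the gap with an algorithm of ratio $(1+\sqrt{17})/4$. Put
\[
 R_L=\frac{1+\sqrt{1+4L^2}}{2L}=1+\frac1{2L}+O\Bigl(\frac1{L^2}\Bigr),
\]
so that Kobayashi's ratio is $R_2$. The journal version of~\cite{BCJ19} has the deterministic lower bound $R_{\ell+1}$ for $s=2$ and every $\ell$. We know of no published upper bound that exploits lookahead when $s\ge3$.

We prove the following for all integers $s\ge2$ and $L\ge1$. The bandwidth may vary with time but is known to the algorithm, and randomized ratios are against an oblivious adversary.
\begin{enumerate}
\item With lookahead $L(s-1)-1$, there are a deterministic $R_L$-competitive algorithm and a randomized $(1+\frac1{4L})$-competitive algorithm for $s$-bounded instances (Theorem~\ref{thm:main}). Kobayashi's theorem is the deterministic case $s=L=2$ with unit bandwidth.
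\item If the deadlines are also agreeable, lookahead $(L-1)(s-1)$ suffices for the deterministic ratio $R_L$ (Theorem~\ref{thm:agree}).
\item There is a bandwidth sequence for which none of these ratios can be improved (Theorem~\ref{thm:lb2}). Thus, in the worst case over bandwidth sequences, both optimal ratios are determined whenever $s-1$ divides $\ell+1$. For agreeable deadlines the deterministic one is $R_{1+\lfloor\ell/(s-1)\rfloor}$ for every $\ell$.
\item For every constant bandwidth and every $\ell$, no randomized algorithm has a ratio below $1+\frac{s-1}{4(\ell+s-1)}$ (Theorem~\ref{thm:lb1}).
\end{enumerate}
For constant bandwidth and $\ell\ge s-1$, items 1 and 4 give the optimal randomized ratio as $1+\frac{s-1}{4\ell}+O(s^2/\ell^2)$ and the deterministic one as $1+\Theta(s/\ell)$. We do not determine the exact ratios for constant bandwidth and $s\ge3$. In the deterministic case, the leading terms of the excess over $1$ in our two bounds differ by a factor of two.

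The main tool is an online decomposition of an instance into disjoint {\em chains}. In a chain, at most one packet has to be given up, and the only question is which one. The chains can be handled independently, however large $s$ and the bandwidth are.

\medskip\noindent
\textbf{Related Results.}~~~
The following results are for unit bandwidth and no lookahead. The optimal deterministic ratio is $R_1=(1+\sqrt5)/2$. The lower bound holds already for $s=2$~\cite{Haj01,CF03}. It was matched for agreeable deadlines by Li et~al.~\cite{LSS05} and for all instances by Vesel\'y et~al.~\cite{VCJS19}. For $s=2$, the optimal randomized ratio is $5/4$~\cite{CF03,CCF06}. These cases of our theorems with $L=1$ are therefore not new.

Several of our ingredients have precedents. Modifying packets to simplify the comparison with the optimum is a technique of~\cite{LSS05,VCJS19}. Our deterministic rule follows the idea of~\cite{Kob18} of comparing with the optimum of the visible input. Our randomized rule combines the probabilities used by Je\.z~\cite{Jez09} with averaging over shifted blocks, as in~\cite{LLWA12}. The lower bounds adapt the constructions of~\cite{CF03,BCJ19}. The journal version of~\cite{BCJ19} also shows that no fixed lookahead beats $5/4$ when $s$ is unbounded, which is the limit $s\to\infty$ of item~4.

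\section{Model Description}

Time takes the values $0,1,2,\ldots$. A {\em bandwidth sequence} consists of non-negative integers $m_0,m_1,\ldots$ and is known to the algorithm. An {\em input} $\sigma$ is a finite set of packets with non-negative integers $r(p)\le d(p)$ and real values $v(p)>0$. At time $t$, an algorithm may transmit up to $m_t$ packets $p$ with $r(p)\le t\le d(p)$, and no packet is transmitted twice. With lookahead $\ell$, this choice may depend on all packets with $r(p)\le t+\ell$.

Throughout, $k=s-1\ge1$ and all inputs are $s$-bounded, so $d(p)\le r(p)+k$. An input is {\em agreeable} if $r(p)<r(q)$ implies $d(p)\le d(q)$. Every 2-bounded input is agreeable.

We write $V_A(\sigma)$ for the total value transmitted by an algorithm $A$. If $A$ is randomized, $\sigma$ is fixed in advance and $V_A(\sigma)$ is the expectation. Let $OPT$ be an optimal offline algorithm. Then $A$ is {\em $c$-competitive} if $V_{OPT}(\sigma)\le c\,V_A(\sigma)$ for all $\sigma$.

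\section{Upper Bounds}

\subsection{Notation and Definitions for Algorithms}\label{sec:notation}

Fix an integer $L\ge1$, and put $\rho=1/R_L$ and $\eps=1-\rho$. Since $R_L-1/R_L=1/L$,
\begin{equation}\label{eq:const}
 \frac12<\rho<1 \qquad\mbox{and}\qquad \eps L=\frac{\rho}{1+\rho}.
\end{equation}
We order the packets by value, breaking ties by order of arrival. The word {\em heavier} refers to this fixed total order.

\paragraph{Feasible sets.}
Time $t$ provides $m_t$ {\em slots}. Number all slots $1,2,\ldots$ chronologically, and let $\tau(i)$ be the time of slot $i$. A packet $p$ is {\em available} at slot $i$ if $r(p)\le\tau(i)\le d(p)$. A {\em schedule} assigns packets to distinct slots at which they are available. It {\em fills} the slots that it uses. A set of packets is {\em $i$-feasible} if it has a schedule in the slots $j\ge i$.

Let $N_i(t_1,t_2)$ be the number of slots $j\ge i$ with $t_1\le\tau(j)\le t_2$. By Hall's theorem, $X$ is $i$-feasible if and only if
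\begin{equation}\label{eq:hall}
 |\{p\in X: t_1\le r(p),\ d(p)\le t_2\}|\le N_i(t_1,t_2)\quad\mbox{for all }t_1\le t_2.
\end{equation}
Passing from $i$ to $i+1$ changes the right side only when $t_1\le\tau(i)\le t_2$, and then it becomes $N_i(0,t_2)-1$. Hence an $i$-feasible set $X$ is $(i+1)$-feasible if and only if
\begin{equation}\label{eq:next}
 |\{p\in X: d(p)\le t'\}|\le N_i(0,t')-1\quad\mbox{for all }t'\ge\tau(i).
\end{equation}

The $i$-feasible sets form a transversal matroid. Let $G_i(X)$ be the set obtained by scanning $X$ from the heaviest packet down and accepting each packet that preserves $i$-feasibility. It is an $i$-feasible subset of $X$ of maximum value. A packet is rejected exactly when the heavier packets of $X$ span it, so
\begin{equation}\label{eq:greedy}
 G_i(X)\cap Y\subseteq G_i(Y)\quad\mbox{for }Y\subseteq X.
\end{equation}

\paragraph{An auxiliary procedure.}
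Our algorithms simulate the following procedure on a copy of the input. It transmits nothing. It only removes packets from the copy and extends deadlines in it. Let $I_i$ be the copy just before slot $i$ is processed, so $I_1=\sigma$. In statements about $I_i$, deadlines are the current ones.

\medskip\noindent\rule{\textwidth}{0.4mm}\\
{\sc Relay}, at slot $i$\\[-2mm]
\rule{\textwidth}{0.1mm}\\
If no packet of $I_i$ is available at $i$, do nothing. Otherwise let $z$ be the heaviest available packet, and let
\[
 B=G_i(\{p\in I_i: d(p)<d(z)\}).
\]
If $B$ contains an available packet, let $e$ be one with the earliest deadline, taking the heaviest in case of a tie.
\begin{description}
\item[Case 1] ($B$ contains no available packet): Remove $z$.
\item[Case 2] ($e$ exists, and no schedule of packets of $I_i$ heavier than $e$ fills all slots $j\ge i$ with $\tau(j)<d(z)$): Remove $e$.
\item[Case 3] (otherwise): Remove $z$ and set $d(e):=d(z)$. We say that $e$ is {\em moved}.
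\end{description}
\vspace{-3mm}\rule{\textwidth}{0.1mm}

\paragraph{Chains.}
Let $p_0$ be a packet that is moved at least once. Let $i_1<\cdots<i_n$ be the slots at which it is moved, and let $p_j$ be the packet removed at $i_j$. We call $C=(p_0,\ldots,p_n)$ a {\em chain} and write $a_j=v(p_j)$. The chain is {\em open} if $p_0$ is removed at some later slot, which we call $i_{n+1}$. Otherwise it is {\em closed}. The slots of $C$ are $i_1,\ldots,i_n$, together with $i_{n+1}$ if $C$ is open.

Lemma~\ref{lem:disjoint} shows that a packet removed in Case~3 has never been moved. Consequently, different chains share neither packets nor slots. Moreover, after its $j$th move, $p_0$ has the original deadline of $p_j$. This gives the following property.
\begin{quote}
(P)\quad In the original input, $p_j$ is available at each of the slots $i_j$ and $i_{j+1}$ that exists.
\end{quote}

\subsection{Algorithms}

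We define a deterministic algorithm $DC$ and a randomized algorithm $RC$. At a slot that belongs to no chain, both transmit the packet removed by {\sc Relay}, if there is one. Such a packet has never been moved and lies in no chain.

In a chain, the algorithms consider $p_0,p_1,\ldots$ in turn until they discard one.
\begin{itemize}
\item To {\em keep} $p_j$ is to transmit it at slot $i_{j+1}$.
\item To {\em discard} $p_j$ is to give it up and to transmit $p_h$ at slot $i_h$ for all $j<h\le n$.
\end{itemize}
Both actions are legal by (P), except that $p_n$ cannot be kept in a closed chain. The rules are as follows.

\medskip\noindent\rule{\textwidth}{0.4mm}\\
{\sc DeterministicChain} ($DC$), on reaching $p_j$\\[-2mm]
\rule{\textwidth}{0.1mm}
\begin{description}
\item[Case A] ($j+L\le n$): Discard $p_j$ if and only if $a_j\le\eps(a_0+\cdots+a_{j+L})$.
\item[Case B] ($j+L>n$): Discard $p_j$ if and only if the chain is closed and $a_j=\min\{a_j,\ldots,a_n\}$.
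\end{description}
\noindent\rule{\textwidth}{0.4mm}\\
{\sc RandomizedChain} ($RC$)\\[-2mm]
\rule{\textwidth}{0.1mm}\\
With probability $1/(4L+1)$, discard $p_0$. Otherwise draw $\varphi$ uniformly from $\{1,\ldots,L\}$ and call $\varphi,\varphi+L,\varphi+2L,\ldots$ the {\em cuts}. Split $0,\ldots,n$ into {\em blocks} by starting a new block at each cut that is at most $n$. On reaching a block, let $u$ be its smallest value.
\begin{description}
\item[Case A] (another block follows, starting at $c$): With probability $\max\{0,1-u/a_c\}$, select a packet of value $u$ in the block to be discarded. Otherwise keep the whole block.
\item[Case B] (the block is the last one): If the chain is closed, select a packet of value $u$ in the block to be discarded. Otherwise keep the whole block.
\end{description}
\vspace{-3mm}\rule{\textwidth}{0.1mm}

\subsection{Overview of the Analysis}

We first check that the rules can be followed online.

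\begin{LMA}\label{lem:online}
$DC$ and $RC$ can be executed with lookahead $Lk-1$.
\end{LMA}
\begin{proof}
Consider a step of {\sc Relay} at time $t'$. The current deadline of $z$ is the original deadline of a packet released by $t'$, so $d(z)\le t'+k$. The step depends only on packets released by time $\max\{t',d(z)-1\}\le t'+k-1$. At time $t$, the algorithms can therefore simulate {\sc Relay} through all slots of time at most $t+(L-1)k$. In particular, they know the role of the current slot.

Suppose that the current slot is $i_{j+1}$ in some chain, where $0\le j<n$. For $h\ge1$ we have $d(p_h)\le\tau(i_h)+k$, and $\tau(i_{h+1})\le d(p_h)$ if $i_{h+1}$ exists. If $j+L\le n$, it follows that $\tau(i_{j+L})\le t+(L-1)k$, so $a_0,\ldots,a_{j+L}$ are known. If $j+L>n$, then $d(p_n)\le t+(n-j)k\le t+(L-1)k$, so the whole chain is known, including whether it is open.

This is all that $DC$ needs for $p_j$, and all that $RC$ needs for a block starting at $j$. No foresight is needed for $p_n$: if it is reached, it is transmitted exactly when slot $i_{n+1}$ occurs.
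\end{proof}

For a chain $C$, let $V(C)$ be the value that the algorithm transmits in its slots. Let $V'(C)$ be the value that {\sc Relay} removes in them, that is,
\[
 V'(C)=\begin{cases}
 a_0+a_1+\cdots+a_n&\mbox{if $C$ is open,}\\
 a_1+\cdots+a_n&\mbox{if $C$ is closed.}
 \end{cases}
\]
Let $F$ be the value removed at slots in no chain. The algorithm earns $F+\sum_CV(C)$. Lemma~\ref{lem:relay} shows that {\sc Relay} removes at least the optimal value, so
\begin{equation}\label{eq:opt}
 V_{OPT}(\sigma)\le F+\sum_CV'(C).
\end{equation}
For each chain, Lemma~\ref{lem:det} gives $V'(C)\le R_LV(C)$ for $DC$, and Lemma~\ref{lem:rand} gives $V'(C)\le(1+\frac1{4L})\,\mathbb E[V(C)]$ for $RC$. The chains depend only on the input and the bandwidth. Summing over them yields the main theorem.

\begin{THM}\label{thm:main}
Let $s\ge2$ and $L\ge1$, and fix any bandwidth sequence. On $s$-bounded inputs with lookahead $L(s-1)-1$, $DC$ is $R_L$-competitive and $RC$ is $(1+\frac1{4L})$-competitive.
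\end{THM}

\subsection{Analysis}

The first two lemmas concern {\sc Relay}.

\begin{LMA}\label{lem:relay}
Let $O=G_i(I_i)$, and suppose that {\sc Relay} removes $y$ at slot $i$. Then $y\in O$, and $O\setminus\{y\}$ is $(i+1)$-feasible with the deadlines of $I_{i+1}$. Consequently, the total value removed by {\sc Relay} is at least $V_{OPT}(\sigma)$.
\end{LMA}
\begin{proof}
No packet heavier than $z$ is available at $i$. Thus slot $i$ is free when the greedy scan reaches $z$, and $z\in O$. This proves $y\in O$ in Cases~1 and~3.

In Case~2, suppose that $e\notin O$. By~(\ref{eq:hall}), there are an interval $[t_1,t_2]\supseteq[r(e),d(e)]$ and a set $Z\subseteq O$ of $N_i(t_1,t_2)$ packets heavier than $e$ whose release times and deadlines lie in this interval. As $t_1\le\tau(i)$, a schedule of $Z$ in the slots $j\ge i$ fills all of those with $\tau(j)\le t_2$. The condition of Case~2 then forces $t_2<d(z)$. By~(\ref{eq:greedy}), $Z\subseteq B$. So $B$ contains the set $Z\cup\{e\}$, which is not $i$-feasible, a contradiction.

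Let $B'=B$ in Case~1, and let $B'=B\setminus\{e\}$ in Cases~2 and~3. We claim that $B'$ is $(i+1)$-feasible. Take a schedule of $B$ in the slots $j\ge i$. In Case~1 it leaves slot $i$ empty. In the other cases, if slot $i$ holds a packet $q\ne e$, then $d(q)\ge d(e)$ and we may exchange $q$ and $e$. This proves the claim.

The set $O\setminus\{y\}$ is $i$-feasible with the new deadlines, since deadlines only grow. It remains to check~(\ref{eq:next}) for it. For $t'\ge d(z)$, the count for $O$ was at most $N_i(0,t')$ and included $y$, so the inequality holds. For $\tau(i)\le t'<d(z)$, all counted packets lie in $B'$ by~(\ref{eq:greedy}), because $e$, if it exists, has been removed or now has deadline $d(z)$. The inequality then follows from the claim.

Hence the value of $G_i(I_i)$ is at most $v(y)$ plus the value of $G_{i+1}(I_{i+1})$. If nothing is removed at $i$, then no packet is available there and the two values are equal. The value is $V_{OPT}(\sigma)$ for $i=1$, and it is zero once no usable slot remains. Summing over $i$ gives the last statement.
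\end{proof}

The next proof uses the Mendelsohn--Dulmage theorem~\cite{MD58}: in a bipartite graph, if one matching covers a set of left vertices and another covers a set of right vertices, then some matching covers both sets.

\begin{LMA}\label{lem:disjoint}
A packet removed in Case~3 has never been moved.
\end{LMA}
\begin{proof}
Fix a packet $x$ and a time $D$. Let $Q(i)$ be the statement that some schedule of packets of $I_i$ heavier than $x$ fills all slots $j\ge i$ with $\tau(j)<D$. We first show that $Q(i)$ implies $Q(i+1)$.

We may assume $\tau(i)<D$. Then some packet is available at $i$, and {\sc Relay} removes a packet $y$. Let $O_x$ consist of the packets of $G_i(I_i)$ heavier than $x$. It is a maximal $i$-feasible set among the packets of $I_i$ heavier than $x$. By the Mendelsohn--Dulmage theorem, one schedule of such packets in the slots $j\ge i$ contains $O_x$ and fills all the slots named in $Q(i)$. By maximality, it contains no other packet. So for each of these slots $j$, the set $O_x$ has at least $j-i+1$ packets released by time $\tau(j)$.

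By Lemma~\ref{lem:relay}, $O_x\setminus\{y\}$ is $(i+1)$-feasible in $I_{i+1}$. Schedule it in the slots after $i$ so that the sum of the slot numbers is minimum. Suppose that a slot $j>i$ with $\tau(j)<D$ is empty. At least $j-i$ of the packets are released by time $\tau(j)$, and only $j-i-1$ slots lie strictly between $i$ and $j$. One of these packets is therefore scheduled after $j$ and could be placed at $j$ instead, contradicting minimality. This proves $Q(i+1)$.

Now suppose that $x$ is removed in Case~3 at slot $i$, and that it was last moved at slot $i'<i$, where it received the deadline $D$. Case~2 did not apply at $i'$, so $Q(i')$ holds, and hence $Q(i)$ holds. At slot $i$ we have $z=x$ and $\tau(i)\le d(e)<d(z)=D$. By $Q(i)$, a packet heavier than $x$ is available at $i$. This contradicts the choice of $z$.
\end{proof}

We turn to a single chain. The danger for $DC$ is that it keeps packets of increasing value and must finally discard an expensive one. The next lemma bounds the value of that packet.

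\begin{LMA}\label{lem:ramp}
Let $h\ge1$ and $n=h+L-1$. Suppose that non-negative reals $\theta,a_0,\ldots,a_n$ satisfy
\[
 a_j\ge\eps(a_0+\cdots+a_{j+L})\quad(0\le j<h),\qquad a_j\ge\theta\quad(h\le j\le n).
\]
Then $\theta\le\rho a_0+\eps(a_0+\cdots+a_n)$.
\end{LMA}
\begin{proof}
The case $\theta=0$ is trivial, so scale to $\theta=1$. Among the non-negative vectors that satisfy the hypotheses and are coordinatewise at most $(a_0,\ldots,a_n)$, take one with minimum sum. It satisfies every hypothesis with equality, since otherwise the corresponding $a_j$ could be lowered slightly. The right side of the conclusion is increasing in each $a_j$, so it suffices to treat this vector.

Put $x=a_0$ and $X=a_{h-1}$. The equalities give
\[
 X=\eps(a_0+\cdots+a_n)=\eps(a_0+\cdots+a_{h-1})+\eps L
\]
and $a_{j+1}-a_j=\eps a_{j+L+1}\ge0$ for $0\le j\le h-2$. Suppose, for a contradiction, that $X<1-\rho x$. Then all $a_j$ are at most $1$, so these differences are at most $\eps$. Therefore
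\[
 X^2-x^2=\sum_{j=0}^{h-2}(a_{j+1}-a_j)(a_{j+1}+a_j)
 \le\eps\sum_{j=0}^{h-2}(a_{j+1}+a_j)=2X-2\eps L-\eps X-\eps x.
\]
By~(\ref{eq:const}), this reads
\begin{equation}\label{eq:f}
 f(X)\le x^2-\eps x,\qquad\mbox{where } f(Y)=Y^2-(1+\rho)Y+\frac{2\rho}{1+\rho}.
\end{equation}
The function $f$ decreases up to $Y=(1+\rho)/2$, where it takes its minimum
\[
 \frac{\eps(\rho^2+4\rho-1)}{4(1+\rho)}>0.
\]
So~(\ref{eq:f}) gives $x>\eps$. As $\rho>1/2$, we get $X<1-\rho x<1-\eps/2=(1+\rho)/2$, and hence $f(X)>f(1-\rho x)$. On the other hand, expanding gives
\[
 f(1-\rho x)-(x^2-\eps x)=\eps\bigl(1-(1+\rho)x\bigr)\Bigl(x+\frac{\rho}{1+\rho}\Bigr).
\]
This is positive because $x\le X<1-\rho x$. Thus $f(X)>x^2-\eps x$, contradicting~(\ref{eq:f}).
\end{proof}

\begin{LMA}\label{lem:det}
For any chain with non-negative values, $DC$ achieves $V(C)\ge\rho V'(C)$.
\end{LMA}
\begin{proof}
Let $S=a_0+\cdots+a_n$. If nothing is discarded, the chain is open and $V(C)=S=V'(C)$. If a packet is discarded in Case~A, its value is at most $\eps S$, so $V(C)\ge\rho S\ge\rho V'(C)$.

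Suppose that a packet is discarded in Case~B. Then the chain is closed and $V'(C)=S-a_0$. The discarded value is $\theta=\min\{a_h,\ldots,a_n\}$, where $h=\max\{0,n-L+1\}$. If $h=0$, then $\theta\le a_0$ and $V(C)\ge V'(C)$. If $h\ge1$, then $p_0,\ldots,p_{h-1}$ were kept in Case~A, so Lemma~\ref{lem:ramp} applies. It gives
\[
 V(C)=S-\theta\ge S-\rho a_0-\eps S=\rho V'(C).\qedhere
\]
\end{proof}

\begin{LMA}\label{lem:rand}
For any chain, $RC$ achieves $\mathbb E[V(C)]\ge\frac{4L}{4L+1}V'(C)$.
\end{LMA}
\begin{proof}
Call $V'(C)-V(C)$ the loss, and put $W=a_1+\cdots+a_n$. If $RC$ discards $p_0$ by its initial coin flip, the loss is $V'(C)-W$.

Otherwise, condition on $\varphi$. Let $c_1<\cdots<c_g$ be the cuts that are at most $n$, and let $u_1,\ldots,u_{g+1}$ be the minima of the blocks. We claim that the expected loss is at most $\sum_{q=1}^g a_{c_q}/4$.

If the chain is open, the loss is the discarded value, or zero if nothing is discarded. Block $q\le g$ contributes at most $u_q\max\{0,1-u_q/a_{c_q}\}\le a_{c_q}/4$ to its expectation. The last block contributes nothing.

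If the chain is closed and a packet of block $b$ is discarded, the loss is $u_b-a_0$. Since $u_1\le a_0$ and $u_{q+1}\le a_{c_q}$,
\[
 u_b-a_0\le\sum_{q<b}\max\{0,a_{c_q}-u_q\}.
\]
The $q$th term occurs only if block $q$ is kept, which has probability at most $u_q/a_{c_q}$. Its expectation is thus at most $a_{c_q}/4$, and the claim follows.

Each of $1,\ldots,n$ is a cut with probability $1/L$. So the overall expected loss is at most
\[
 \frac{V'(C)-W}{4L+1}+\frac{4L}{4L+1}\cdot\frac{W}{4L}=\frac{V'(C)}{4L+1}.\qedhere
\]
\end{proof}

\subsection{Agreeable Deadlines}

For agreeable inputs, a variant of {\sc Relay} needs no lookahead of its own. In exchange, a packet may be handed from one chain to another.

\begin{THM}\label{thm:agree}
Let $s\ge2$ and $L\ge1$, and fix any bandwidth sequence. There is a deterministic $R_L$-competitive algorithm with lookahead $(L-1)(s-1)$ for agreeable $s$-bounded inputs.
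\end{THM}
\begin{proof}
Delete Case~2 from {\sc Relay}, so that Case~3 is executed whenever $e$ exists. Lemma~\ref{lem:relay} remains true, because its proof uses the filling condition only in Case~2. At time $t$, the deadline $d(z)$ is the original deadline of a packet released by $t$. By agreeability, no packet released later has a smaller deadline. So a step at time $t$ depends only on packets released by $t$.

\smallskip\noindent{\em Chains.}
Lemma~\ref{lem:disjoint} may now fail, so we record where deadlines come from. Initially each packet is its own {\em carrier}. In Case~3, the carrier of $z$ becomes the carrier of $e$. Thus the current deadline of a packet is always the original deadline of its carrier.

Define the chain of a moved packet $p_0$ as before, except that $p_j$, for $j\ge1$, is the carrier of the packet removed at $i_j$. Property (P) and the bound $d(p_j)\le\tau(i_j)+k$ still hold.

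Suppose that the first packet of an open chain $C=(p_0,\ldots,p_n)$ is removed in Case~3. This happens at the slot $i'_h$ of the $h$th move in another chain $C'$, and $p'_h=p_n$. We say that $C$ {\em feeds} position $h$ of $C'$, and we give that slot to $C'$ alone. Chains then have disjoint slots. The positions occupied by any one packet form a sequence, in which each position after the first is fed by the chain of the previous one.

\smallskip\noindent{\em The algorithm.}
Slots in no chain are treated as before. Each chain is handled by the rule of $DC$, with the following values. A position that is not fed has the value of its packet. If $C$ feeds position $h$ of $C'$, there are two cases.
\begin{itemize}
\item If nothing is discarded in $C$, then $p_n$ is not transmitted on behalf of $C$ but is handed on, and $a'_h=a_n$.
\item Otherwise $a'_h=0$.
\end{itemize}
Whenever the rule asks for a position of value $0$ to be transmitted, the slot is left idle. Hence no packet is transmitted twice.

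The last move of $C$ precedes slot $i'_h$, so the values are well defined by induction on the slot of the last move. Once the simulation has processed slot $i'_h$, the chain $C$ is completely known, and so are all chains that feed it directly or indirectly. The deterministic decisions on $C$, and hence $a'_h$, can then be computed, even if some of these decisions have not yet been carried out. Lookahead $(L-1)k$ allows simulation through time $t+(L-1)k$. The rest of the proof of Lemma~\ref{lem:online} therefore applies unchanged.

\smallskip\noindent{\em The ratio.}
Define $V'(C)$ from the values $a_j$ by the same formula as before. Let $g(C)=a_n$ if $C$ hands on $p_n$, and let $g(C)=0$ otherwise. In the first case $V(C)=V'(C)-g(C)$. In the second case Lemma~\ref{lem:det} applies. Thus
\[
 V(C)\ge\rho\,(V'(C)-g(C))
\]
for every chain. In $\sum_C(V'(C)-g(C))$, the value of each fed position cancels against the term $g$ of the chain feeding it. What remains are the values of the never-moved packets removed in Case~3 and of the moved packets that are eventually removed. Together with $F$, this is the total value removed by {\sc Relay}. By Lemma~\ref{lem:relay}, the algorithm earns at least $\rho V_{OPT}(\sigma)$.
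\end{proof}

\section{Lower Bounds}

Both lower bounds use one family of inputs. Fix a constant bandwidth $m\ge1$, a lookahead $\ell\ge0$ and values $0<w_0<\cdots<w_M$. Put $K=\ell+k$ and $\lambda=K/k$. {\em Phase} $j$ consists of the times $jK,\ldots,(j+1)K-1$. Define two sets of packets.
\begin{itemize}
\item $U_j$ has $mk$ packets of value $w_j$, with release time $jK$ and deadline $jK+k-1$.
\item $H_j$ has, for each time $t$ of phase $j$, $m$ packets of value $w_{j+1}$, with release time $t$ and deadline $t+k$.
\end{itemize}
For $0\le n<M$, let $\sigma_n=\bigcup_{j\le n}(U_j\cup H_j)$, and let $\sigma_*=\sigma_{M-1}\cup U_M$. These inputs are $s$-bounded and agreeable. Below, all profits are divided by $mk$.

On $\sigma_n$, one can send $H_0,\ldots,H_{n-1}$ at their release times, then $U_n$, and then $H_n$ at its deadlines. On $\sigma_*$, one can send every $H_j$ at its release times and then $U_M$. These schedules earn
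\[
 A_n=\lambda\sum_{j=0}^{n}w_{j+1}+w_n,\qquad A_*=\lambda\sum_{j=0}^{M-1}w_{j+1}+w_M.
\]

Fix an online algorithm. Let $x_j$ be the expected fraction of the first $mk$ slots of phase $j$ that it uses for $H_j$. In these slots it sees nothing released after phase $j$. So $x_j$ is the same on all of our inputs that contain $H_j$.

Every other packet available in phase $j$ has value at most $w_j$ and deadline at most $jK+k-1$. The expected profit in phase $j$ is therefore at most $\lambda w_{j+1}-(1-x_j)(w_{j+1}-w_j)$. On $\sigma_n$, the expected profit from time $nK$ on is at most $\lambda w_{n+1}+(1-x_n)w_n$. On $\sigma_*$, the profit from time $MK$ on is at most $w_M$. So the algorithm falls short of $A_n$ and $A_*$ by at least
\[
 D_n=\sum_{j<n}(1-x_j)(w_{j+1}-w_j)+x_nw_n,\qquad
 D_*=\sum_{j<M}(1-x_j)(w_{j+1}-w_j),
\]
respectively. If it is $c$-competitive, then
\begin{equation}\label{eq:lb}
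 D_n\le(1-1/c)A_n\quad(0\le n<M),\qquad D_*\le(1-1/c)A_*.
\end{equation}

\begin{THM}\label{thm:lb1}
For every $s\ge2$, $\ell\ge0$ and constant bandwidth $m\ge1$, every randomized algorithm with lookahead $\ell$ has competitive ratio at least $1+\frac{s-1}{4(\ell+s-1)}$, even on agreeable $s$-bounded inputs.
\end{THM}
\begin{proof}
Take $w_j=2^j$. Add the inequalities~(\ref{eq:lb}), with weight $2^{-n}$ for $\sigma_n$ and weight $2^{-(M-1)}$ for $\sigma_*$. The inputs $\sigma_n$ with $n>j$ and the input $\sigma_*$ have total weight $2^{-j}$. So the left sides sum to $\sum_{j<M}((1-x_j)+x_j)=M$. Since $A_n\le(4\lambda+1)2^n$ and $A_*\le(4\lambda+2)2^{M-1}$,
\[
 M\le(1-1/c)\bigl((4\lambda+1)M+4\lambda+2\bigr).
\]
Letting $M\to\infty$ gives $c\ge1+1/(4\lambda)$.
\end{proof}

The deterministic part of the last theorem is the bound of B\"ohm et~al.~\cite{BCJ19} with time stretched. We include a short proof for completeness.

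\begin{THM}\label{thm:lb2}
Let $s\ge2$ and $L\ge1$. Let $m_t=1$ if $s-1$ divides $t$, and let $m_t=0$ otherwise. With lookahead at most $L(s-1)-1$, every deterministic algorithm has competitive ratio at least $R_L$, and every randomized algorithm has competitive ratio at least $1+\frac1{4L}$. This holds even on agreeable $s$-bounded inputs.
\end{THM}
\begin{proof}
Multiplying all times of a 2-bounded input by $k$ gives an agreeable $s$-bounded input. At time $kt$, lookahead $Lk-1$ reveals only the packets whose original release time is at most $t+L-1$. It therefore suffices to treat $m=k=1$ and $\ell=L-1$. Here $\lambda=L$, and the randomized bound is Theorem~\ref{thm:lb1}.

For a deterministic algorithm, each $x_j$ is $0$ or $1$. Fix $\eta>0$ and take
\[
 w_j=(1+\rho)^j+\eta\,(1+1/\rho)^j.
\]
By~(\ref{eq:const}), both geometric sequences, and hence their sum, satisfy $(2-\eps)(w_n-w_{n-1})=\eps Lw_{n+1}$. It follows that $2w_n-w_0-\eps A_n$ does not depend on $n$. Its value at $n=0$ is $\rho w_0-\eps Lw_1=-\eps\eta$.

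If some $x_n$ equals $1$, take the first such $n$. Then $D_n=2w_n-w_0=\eps(A_n-\eta)$. As $A_n\ge1$, (\ref{eq:lb}) gives $1-1/c\ge\eps(1-\eta)$. If all $x_n$ equal $0$, then~(\ref{eq:lb}) gives $1-1/c\ge(w_M-w_0)/A_*$, and the right side tends to
\[
 \frac1{L(1+\rho)+1}=\eps
\]
as $M\to\infty$. Letting $M\to\infty$ and then $\eta\to0$, we obtain $1-1/c\ge\eps$, that is, $c\ge R_L$.
\end{proof}

\end{document}
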